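\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}_{n,d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\title{Lower Rank Approximations of Matrix Polynomials\\ Can Require Perturbations of High Rank}
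\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cheapest way to lower the rank of a constant matrix by $r$ is a perturbation of rank $r$. We ask how much of this survives for $n\times n$ matrix polynomials when both the input and the perturbation have degree at most $d$. We prove that, in the worst case, a perturbation which brings the rank down to $n-r$, and whose Frobenius norm is within a constant factor of the minimum, must have rank at least $n-\lceil (n-r)/(d+1)\rceil$. This bound is exact for pencils, and full rank $n$ is needed once $d\ge n-r+2$. For $n,d\ge3$ we give matrix polynomials which converge to a singular one, but which no small rank one perturbation makes singular. Hence no SVD-like factorization with degree-preserving truncations reveals their numerical rank. Finally, for fixed $q$, large $n$ and inputs of bounded norm, reaching singularity with a perturbation of rank at most $q$ can cost the square root of the distance to singularity. Over the complex numbers and for $q\ge2$, this is the worst that can happen.
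\end{abstract}

\section{Introduction}

The Singular Value Decomposition (SVD) writes an $n\times n$ matrix as a sum of $n$ terms of rank one, and discarding the last $r$ of them gives a nearest matrix of rank at most $n-r$. In particular, a nonsingular matrix is repaired into a nearest singular one by a perturbation of rank one, however large $n$ is.

Giesbrecht, Haraldson and Labahn \cite{GHL} study the same approximation problem for matrix polynomials. Given $A=\sum_{j=0}^d A_jt^j$, they seek a perturbation $\Delta$ which does not raise the degree and makes $\rank(A+\Delta)\le n-r$, and which is smallest in the Frobenius norm
\[
 \norm{\Delta}^2=\sum_{j=0}^d\norm{\Delta_j}_F^2 .
\]
They note that no rank revealing factorization comparable to the SVD is available, and they turn to local iteration. One could hope to improve on this by finding such a factorization, perhaps optimal only up to a factor depending on $n$ and $d$. One could hope at least to confine the search to perturbations of small rank.

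In this paper we determine how far such an improvement can go. Write $\delta_r(A)$ for the minimal norm above, and $\delta_{r,q}(A)$ for the minimum over perturbations of rank at most $q$. Our main result is that, for $d\ge1$, the ratio $\delta_{r,q}(A)/\delta_r(A)$ is unbounded, with $n$ and $d$ fixed, whenever
\[
 q<n-\Big\lceil\frac{n-r}{d+1}\Big\rceil .
\]
For pencils ($d=1$) the right side is $\lfloor(n+r)/2\rfloor$, and at that rank the ratio is identically $1$. So the rank needed for any constant factor is already the rank needed for the exact optimum. For $d\ge n-r+2$ the ratio is unbounded for every $q<n$. Thus even for $r=1$, where constant matrices need rank one, the perturbation may have to be nonsingular.

We then measure what is lost at low rank when $r=1$ and the input has bounded norm. At rank one everything can be lost. For $n,d\ge3$, and over $\RR$ also for $n\ge3$ and $d=2$, the quantity $\delta_{1,1}(A)$ can stay bounded away from zero while $\delta_1(A)\to0$. This rules out the factorization just described. At any fixed rank $q$, if $d\ge1$ and $n\ge(q+1)^4+2(q+1)$, then $\delta_{1,q}(A)$ can be of order at least $\sqrt{\delta_1(A)}$. Over $\CC$ we show that this is sharp for $q\ge2$.

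All of our examples are real. Apart from the case $d=2$ just mentioned, the lower bounds hold even if complex perturbations are allowed. They also hold under the entrywise degree constraints used in \cite{GHL}.

\subsection{Previous research}

The distance to singularity of a pencil was studied systematically by Byers, He and Mehrmann \cite{BHM}, who gave characterizations and bounds. Numerical methods for pencils and polynomials appear in \cite{GHL,GLM,DNN,DB,GG}, and \cite{NP} is a recent survey. Das, Dmytryshyn, Dopico and Gulliksson \cite{DDDG} treat any target rank by writing the \emph{approximant} as a product of two polynomial factors. Our results do not restrict that approach, since they concern the rank of what is discarded.

Closest to our work is that of Mehl, Mehrmann and Wojtylak \cite{MMW}. They study the distance from a pencil to the singular pencils under low rank perturbations, characterize it through a Weyl function, and derive estimates for the unrestricted distance. Guglielmi, Lubich and Mehrmann \cite{GLM} show that the coefficients of the optimal perturbation have rank one when a common null vector is sought. We claim no novelty for the bare fact that rank one is not always optimal. We know of no earlier result which determines the rank needed for a constant factor, bounds it below by a quantity growing with $n$, or excludes a rank revealing factorization.

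Several of our tools are borrowed. The upper bound for pencils is a direct consequence of the zero block description of singular pencils that underlies \cite{BHM,DNN}. Passing to a limit of Pl\"ucker coordinates is the standard way to handle unbounded feedback in pole placement \cite{BB,Ros}. The complex upper bound in Section~\ref{sec:bounded} uses the maximal volume principle \cite{GT,MP}, and bounds residues by the area of a superlevel set, as Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS} do for eigenvalue condition numbers.

\subsection{Outline}

In Section~\ref{sec:prelim} we set up the problem. In Section~\ref{sec:constant} we prove the main lower bound and show that it is exact for pencils. Section~\ref{sec:rankone} treats rank one perturbations and rank revealing factorizations, and Section~\ref{sec:bounded} treats perturbations of any fixed rank. In Section~\ref{sec:examples} we compare the different distances on a family of pencils, with explicit constants. We close with open questions.

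\section{Preliminaries}\label{sec:prelim}

Let $\FF$ be $\RR$ or $\CC$, and let $\PP$ be the space of matrices in $\FF[t]^{n\times n}$ of degree at most $d$. Rank and nullity, written $\rank$ and $\nul$, are taken over $\FF(t)$. The rank of a rational matrix is the largest rank of its values at complex points. The elements of $\PP$ of rank at most a given number form a closed set, defined by the vanishing of minors. We write $e_i$ for the unit vectors and $Z_m$ for the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere.

\begin{definition}
For $A\in\PP$ and $1\le r\le q\le n$, let
\[
 \delta_{r,q}(A)=\min\{\norm{\Delta}:\ \Delta\in\PP,\ \nul(A+\Delta)\ge r,\ \rank\Delta\le q\},
\]
and let $\delta_r(A)=\delta_{r,n}(A)$.
\end{definition}

Setting $r$ columns of $A$ to zero is feasible, so the minimum is attained and is at most $\norm A$. It is unchanged when $A$ is multiplied by constant orthogonal (over $\CC$, unitary) matrices.

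\begin{problem}[Main Problem]
Find the least $q\ge r$, denoted $q^*(n,d,r)$, for which there is a constant $C$ with $\delta_{r,q}(A)\le C\,\delta_r(A)$ for all $A\in\PP$. The constant may depend on $n$, $d$ and $r$.
\end{problem}

Clearly $r\le q^*\le n$, and $q^*(n,0,r)=r$ by the Eckart--Young theorem \cite{EY}. Bounding the rank over $\FF(t)$ is a weak restriction. It admits every $U\Gamma(t)V^T$ with $U,V\in\FF^{n\times q}$, and every perturbation whose coefficients have ranks summing to at most $q$. Our lower bounds therefore cover those classes too.

\begin{lemma}\label{lem:lsc}
The function $\delta_r$ is continuous and $\delta_{r,q}$ is lower semicontinuous.
\end{lemma}
\begin{proof}
The first is the distance to a set. If $A_\nu\to A$, then the optimal perturbations for the $A_\nu$ are bounded, and by closedness each of their limit points is feasible for $A$.
\end{proof}

Thus a pair of inequalities $\delta_r(A)<a$ and $\delta_{r,q}(A)>b$ persists under small changes of $A$. Each example below can therefore be made nonsingular with every entry of degree exactly $d$. For such inputs, the constraint $\deg\Delta_{ij}\le\deg A_{ij}$ of \cite{GHL} is the same as ours.

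We will often use that $I+PQ$ and $I+QP$ have the same nullity whenever both products are defined. We also need the following consequence of the Kronecker form, obtained by taking $r$ of the right singular blocks.

\begin{fact}[{\cite[Chapter XII]{Gan}}]\label{fact:kron}
If $X_0+tX_1\in\mathcal P_{n,1}$ has nullity at least $r$, then there are subspaces $U,W\subseteq\FF^n$ with $\dim U=\dim W+r$ and $X_0U+X_1U\subseteq W$.
\end{fact}

\section{Constant Factor Approximation}\label{sec:constant}

The constructions in this section share one device. If $A(t)=G(\kappa t)$ with $\kappa$ large, then a bounded perturbation of $A$ acts on $G$ as a nearly constant matrix. It is then enough to find a problem all of whose constant solutions have high rank.

\subsection{A model problem}

Let $m,r\ge1$ and $k=m+r$, and put
\begin{equation}\label{eq:D}
 D(t)=\diag\big(t^m,\ I_{r-1},\ t^{-1}I_m\big)\in\RR(t)^{k\times k}.
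\end{equation}

\begin{lemma}\label{lem:model}
There is a matrix $S\in\RR^{k\times k}$ with $\norm S=\sqrt k$ and $\nul(I+DS)\ge r$. Every $S\in\CC^{k\times k}$ with $\nul(I+DS)\ge r$ is nonsingular.
\end{lemma}
\begin{proof}
Partition $S$ so that $S_{11}$ is $r\times r$ and $S_{22}$ is $m\times m$. The trailing block $tI+S_{22}$ of $D^{-1}+S$ is invertible. So the nullity is at least $r$ exactly when the Schur complement vanishes, that is, when
\begin{equation}\label{eq:schur}
 S_{11}-S_{12}(tI+S_{22})^{-1}S_{21}=-\diag(t^{-m},I_{r-1}).
\end{equation}
The $(1,m)$ entry of $(tI-Z_m)^{-1}$ is $t^{-m}$. Hence
\[
 S_{11}=-\diag(0,I_{r-1}),\qquad S_{12}=e_1e_1^T,\qquad S_{21}=e_me_1^T,\qquad S_{22}=-Z_m
\]
is a solution. It has $k$ nonzero entries, all equal to $\pm1$.

For any solution, \eqref{eq:schur} gives
\[
 \det\begin{pmatrix}S_{11}&S_{12}\\ S_{21}&tI+S_{22}\end{pmatrix}
 =(-1)^r\,t^{-m}\det(tI+S_{22}).
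\]
The left side is a polynomial, and the right side tends to $(-1)^r$ as $t\to\infty$. Both sides are therefore constant, and setting $t=0$ on the left gives $\det S=(-1)^r$.
\end{proof}

\subsection{The lower bound}

The matrix $D^{-1}$ is not a polynomial. We obtain its entry $t^{-m}$ from a bidiagonal block, at a cost of one extra dimension for every $d$ units of degree.

\begin{theorem}[High Rank Is Necessary]\label{thm:main}
For $1\le r\le n$ and $d\ge1$, over $\RR$ and over $\CC$,
\[
 q^*(n,d,r)\ \ge\ n-\Big\lceil\frac{n-r}{d+1}\Big\rceil .
\]
\end{theorem}
\begin{proof}
Put $h=\lceil(n-r)/(d+1)\rceil$, $k=n-h$ and $m=k-r$. If $m=0$ there is nothing to prove, so let $m\ge1$. Then $h\ge1$. Since $m=n-r-h\le hd$, we can write $m=a_1+\dots+a_h$ with integers $0\le a_i\le d$. Let $N(t)$ be the $(h+1)\times(h+1)$ matrix with superdiagonal $t^{a_1},\dots,t^{a_h}$ and zeros elsewhere. For $\kappa\ge1$ define
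\[
 G_\kappa(t)=\kappa^h\big(I_{h+1}-\kappa N(t)\big)\oplus I_{r-1}\oplus tI_m,
 \qquad A_\kappa(t)=G_\kappa(\kappa t)\in\PP .
\]
We show that $\delta_r(A_\kappa)\le\sqrt k$, while $\delta_{r,k-1}(A_\kappa)\to\infty$ as $\kappa\to\infty$.

The inverse of the first block of $G_\kappa$ is $\sum_{j=0}^h\kappa^{j-h}N^j$. Its $(1,h+1)$ entry is $t^m$, and at each fixed point its other entries tend to zero. Define the $n\times k$ matrices
\[
 P=(e_1,e_{h+2},\dots,e_n),\qquad Q=(e_{h+1},e_{h+2},\dots,e_n).
\]
With $D$ as in \eqref{eq:D}, we have
\begin{equation}\label{eq:limit}
 P^TG_\kappa^{-1}Q=D,\qquad \lim_{\kappa\to\infty}G_\kappa(z)^{-1}=PD(z)Q^T\quad(z\ne0).
\end{equation}

Let $S$ be the real matrix of Lemma~\ref{lem:model}. The constant matrix $QSP^T$ has norm $\sqrt k$, and
\[
 \nul(A_\kappa+QSP^T)=\nul(I_n+G_\kappa^{-1}QSP^T)=\nul(I_k+DS)\ge r .
\]
This proves the first claim.

If the second claim fails, then along a sequence $\kappa\to\infty$ there are bounded $\Delta_\kappa\in\PP$ with $\rank\Delta_\kappa\le k-1$ and $\nul(A_\kappa+\Delta_\kappa)\ge r$. After passing to a subsequence, $\Delta_\kappa(0)$ converges to a constant matrix $R$ of rank at most $k-1$. By boundedness, $\Delta_\kappa(z/\kappa)\to R$ for every $z$. Evaluating $A_\kappa+\Delta_\kappa$ at $z/\kappa$, with $z\neq0$, shows that
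\[
 I_n+G_\kappa(z)^{-1}\Delta_\kappa(z/\kappa)
\]
has nullity at least $r$. By \eqref{eq:limit}, so does its limit $I_n+PD(z)Q^TR$, and hence so does $I_k+D(z)Q^TRP$. As $z\ne0$ is arbitrary, Lemma~\ref{lem:model} shows that the $k\times k$ matrix $Q^TRP$ is nonsingular. This contradicts $\rank R\le k-1$.
\end{proof}

\subsection{Pencils}

\begin{theorem}[Exact Threshold for Pencils]\label{thm:pencil}
Let $d=1$ and $q=\lfloor(n+r)/2\rfloor$. Then $\delta_{r,q}(A)=\delta_r(A)$ for every pencil $A$, and $q^*(n,1,r)=q$.
\end{theorem}
\begin{proof}
Let $X$ be a nearest pencil of nullity at least $r$. Take $U,W$ from Fact~\ref{fact:kron} and put $j=\dim W$. In orthonormal bases adapted to $U$ and $W$, the pencil $X$ has a zero block of size $(n-j)\times(j+r)$. Let $\Delta$ set this block of $A$ to zero and change nothing else. Then $\nul(A+\Delta)\ge r$ and $\norm\Delta\le\norm{A-X}$. Moreover $\rank\Delta\le\min(n-j,j+r)\le q$. The matching lower bound is Theorem~\ref{thm:main}, since $n-\lceil(n-r)/2\rceil=q$.
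\end{proof}

\subsection{Large degree}

For $d\ge2$, Theorem~\ref{thm:main} already determines $q^*$ within a factor $(d+1)/d$. For large $d$ we can close the gap.

\begin{theorem}[Full Rank Is Necessary]\label{thm:full}
If $d\ge n-r+2$, then $q^*(n,d,r)=n$, over $\RR$ and over $\CC$.
\end{theorem}
\begin{proof}
We may assume that $p=n-r+1\ge2$. Let $L(t)$ be the $(p-1)\times p$ matrix with $t$ on the diagonal, $-1$ on the superdiagonal and zeros elsewhere. Put
\[
 X(t)=L(t)^TL(t^p)\oplus0_{r-1}.
\]
This has degree $p+1\le d$, and nullity exactly $r$ at every complex point. Its left and right kernels are spanned by the columns of
\[
 Y=(1,t,\dots,t^{p-1})^T\oplus I_{r-1}
 \quad\text{and}\quad
 W=(1,t^p,\dots,t^{p(p-1)})^T\oplus I_{r-1}.
\]
For a constant matrix $E$, each entry of $E$ appears as a separate coefficient of $Y^TEW$. So $Y^TEW=0$ forces $E=0$.

Let $A_\kappa(t)=\kappa X(\kappa t)+I$. Then $\delta_r(A_\kappa)\le\sqrt n$. Suppose that $\Delta_\kappa\in\PP$ is bounded along a sequence $\kappa\to\infty$, that $\nul(A_\kappa+\Delta_\kappa)\ge r$, and that $\Delta_\kappa(0)\to R$. Fix $z$ and put $E_\kappa=I+\Delta_\kappa(z/\kappa)$, so that $E_\kappa\to I+R$.

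Choose an $n\times r$ matrix $V_\kappa$ with orthonormal columns such that
\[
 \big(X(z)+\kappa^{-1}E_\kappa\big)V_\kappa=0 .
\]
Multiplying by $Y(z)^T$ gives $Y(z)^TE_\kappa V_\kappa=0$. Every limit point of $V_\kappa$ is a basis of $\ker X(z)$. Hence $Y(z)^T(I+R)W(z)=0$ for all $z$, and so $R=-I$. Thus $\Delta_\kappa$ is nonsingular for large $\kappa$ in the sequence. It follows that $\delta_{r,n-1}(A_\kappa)\to\infty$.
\end{proof}

\section{Rank One Perturbations and Rank Factorization}\label{sec:rankone}

A factorization might still be useful if its truncation error merely tended to zero with the distance to singularity. Even this fails.

Let $p=p_0+p_1t^d+p_2t^{2d}$ be a polynomial of degree $3d$, with $\deg p_i\le d$. For $n\ge3$ and $\tau\ge0$ put
\begin{equation}\label{eq:Atau}
 A_\tau=\begin{pmatrix}t^d&-1&0\\ \tau p_0&\tau p_1&t^d\\ 0&\tau p_2&-1\end{pmatrix}\oplus I_{n-3}.
\end{equation}
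Direct expansion gives
\begin{equation}\label{eq:adj}
 \det A_\tau=-\tau p,\qquad \adj A_\tau=-xy^T+O(\tau),
\end{equation}
where $x=e_1+t^de_2$ and $y=e_2+t^de_3$. In particular $\delta_1(A_\tau)=O(\tau)$.

\begin{theorem}[Rank One Fails Completely]\label{thm:rankone}
Let $n\ge3$. Suppose either that $d\ge3$ and $p=(1+t)^{3d}$, or that $d=2$, $\FF=\RR$ and $p=(1+t+t^2)^3$. Then there is a $c>0$ with $\delta_{1,1}(A_\tau)\ge c$ for all sufficiently small $\tau>0$.
\end{theorem}
\begin{proof}
Otherwise, along a sequence $\tau\to0$, there are perturbations of rank one which make $A_\tau$ singular and tend to zero. Write each as $\sigma uv^T$, where $\sigma>0$ and $u,v$ are polynomial vectors of norm one with $\deg u+\deg v\le d$. By compactness $\norm{uv^T}$ is bounded away from zero, so $\sigma\to0$. Passing to a subsequence, we may fix $0\le a\le d$ such that $\deg v\le a$ and $\deg u\le d-a$.

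Singularity means that $\det A_\tau+\sigma v^T(\adj A_\tau)u=0$. By \eqref{eq:adj} this reads
\[
 (v^Tx)(y^Tu)=-\frac\tau\sigma\,\big(p+O(\sigma)\big).
\]
The two factors on the left are therefore nonzero. Scale each to norm one and pass to limits $g$ and $h$. Then $gh$ is a nonzero multiple of $p$. The polynomials $g$ and $h$ keep the form of $v^Tx=v_1+t^dv_2$ and $y^Tu=u_2+t^du_3$. Since $\deg p=3d$, we get $\deg g=d+a$ and $\deg h=2d-a$. The coefficient of $t^{d-1}$ vanishes in $g$ if $a<d-1$, and in $h$ if $d-a<d-1$.

Every divisor of $p$ over $\FF$ is a multiple of a power of $1+t$ in the first case, and of $1+t+t^2$ in the second. So all its coefficients, up to its degree, are nonzero. Hence $a\ge d-1$ and $d-a\ge d-1$. This is impossible for $d\ge3$. For $d=2$ it gives $a=1$ and $\deg g=3$, but $p$ has no real divisor of odd degree.
\end{proof}

The failure is not caused by a degenerate limit. For $n=3$, the polynomial \eqref{eq:Atau} at $\tau=0$ has rank exactly two at every complex point, and so does its leading coefficient.

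\begin{corollary}[No Rank Revealing Factorization]\label{cor:nosvd}
Under the hypotheses of Theorem~\ref{thm:rankone}, let $\tau>0$ be small and let $A_\tau=\sum_{i=1}^nu_i\sigma_iv_i^T$ be any decomposition into $n$ rank one terms over $\FF(t)$. If the truncation $X=\sum_{i<n}u_i\sigma_iv_i^T$ lies in $\PP$, then $\norm{A_\tau-X}\ge c$, although $\delta_1(A_\tau)=O(\tau)$.
\end{corollary}
\begin{proof}
The polynomial $X$ is singular, and $X-A_\tau\in\PP$ has rank one.
\end{proof}

No orthogonality or degree bound is assumed for the factors. We require only that the truncation be an admissible answer to the approximation problem.

\section{Perturbations of Bounded Rank}\label{sec:bounded}

We now take $r=1$ and a fixed bound $q$ on the rank, and ask for the best exponent $\alpha$ in an estimate $\delta_{1,q}(A)\le C\delta_1(A)^\alpha$ on $\norm A\le1$.

\subsection{A square root is lost}

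\begin{theorem}[Square Root Lower Bound]\label{thm:sqrtlow}
Let $q,d\ge1$, $k=q+1$ and $n\ge k^4+2k$. There are a bounded family of real $A_\beta\in\PP$ and a constant $c>0$ such that, over $\RR$ and over $\CC$, for all sufficiently small $\beta>0$,
\[
 \delta_1(A_\beta)\le\sqrt k\,\beta^2,\qquad \delta_{1,q}(A_\beta)\ge c\beta .
\]
\end{theorem}
\begin{proof}
\emph{The construction.} Let $V=(i^{j-1})$ be the $k\times(k-1)$ Vandermonde matrix and let $H=VV^T$. Then $\det H=0$. All minors of $V$ are positive, so by Cauchy--Binet all minors of $H$ of order less than $k$ are positive. Put $a_i=ki$ and $b_j=k^2(j-1)$, and define
\[
 F(t)=\big(H_{ij}\,t^{d(a_i+b_j)}\big)_{i,j=1}^k=\sum_{l=0}^{k^3}F_l\,t^{dl}.
\]
Note that $\det F=0$. Let
\[
 M=I-t^d(Z_{k^3+1}\otimes I_k),\qquad C=(I_k,0,\dots,0),\qquad B=(F_0^T,\dots,F_{k^3}^T)^T .
\]
Then $\det M=1$ and $CM^{-1}B=F$. Pad $M$ with an identity block, and $B$ and $C$ with zeros, so that $M$ has order $n-k$. Define
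\[
 A_\beta=\begin{pmatrix}M&\beta B\\ -\beta C&-\beta^2I_k\end{pmatrix}.
\]
The Schur complement of $M$ is $\beta^2(F-I_k)$. Adding $\beta^2I_k$ to the trailing block therefore makes $A_\beta$ singular, which gives the first inequality.

\emph{Passing to a limit.} Suppose the second inequality fails. Then along a sequence $\beta\to0$ there are $\Delta$ of rank at most $q$ with $\norm\Delta=o(\beta)$ and $A_\beta+\Delta$ singular. The Schur complement is now $\beta^2(F_\beta+L_\beta)$, where
\[
 F_\beta=(C-\Delta_{21}/\beta)(M+\Delta_{11})^{-1}(B+\Delta_{12}/\beta),\qquad
 L_\beta=\Delta_{22}/\beta^2-I_k .
\]
We have $F_\beta(z)\to F(z)$ for every $z$, but $L_\beta$ may be unbounded.

For a $k$-subset $S$ of $\{1,\dots,2k\}$, let $\ell^\beta_S$ be the maximal minor of $(I_k,L_\beta)$ on the columns $S$. It is a signed sum of minors of $\Delta_{22}/\beta^2$, including possibly the empty minor. Minors of order above $q$ vanish, so $\deg\ell^\beta_S\le qd$. Scale the vector $(\ell^\beta_S)_S$ to norm one and pass to a limit $(\ell_S)_S\neq0$. Applying Cauchy--Binet to $\det(F_\beta+L_\beta)=0$ and taking limits pointwise gives
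\begin{equation}\label{eq:CB}
 \sum_S\ell_S(t)\,\det\begin{pmatrix}F(t)\\ I_k\end{pmatrix}_{\!S}=0,
\end{equation}
where the subscript selects rows.

The $\ell_S$ satisfy the Pl\"ucker relations. Hence $\cB=\{S:\ell_S\ne0\}$ is the set of bases of a matroid. Let $S_0=\{1,\dots,k\}$. If $\cB=\{S_0\}$, then $L_\beta\to0$, because $\ell^\beta_{S_0}=1$ and the entries of $L_\beta$ are, up to sign, among the other minors. This would give $\Delta_{22}/\beta^2\to I_k$, contrary to $\rank\Delta_{22}<k$. So $\cB\setminus\{S_0\}$ is not empty.

\emph{One term dominates.} Give the element $i$ the weight $a_i$ and the element $k+j$ the weight $-b_j$, for $1\le i,j\le k$. Let $w(S)$ be the total weight of $S$. The determinant in \eqref{eq:CB} is zero for $S=S_0$. For every other $S$ it is a nonzero multiple of $t^{d(w(S)+b_1+\dots+b_k)}$.

We claim that $w$ has a unique maximizer on $\cB\setminus\{S_0\}$. If $S_0\notin\cB$, this holds because a matroid with distinct element weights has a unique heaviest basis. Now let $S_0\in\cB$. Any other basis has the form $S=(S_0\setminus\cI)\cup(k+\cJ)$ with $|\cI|=|\cJ|\ge1$, and
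\[
 w(S)=w(S_0)-\sum_{i\in\cI}a_i-\sum_{j\in\cJ}b_j .
\]
By basis exchange, $(S_0\setminus\{i\})\cup\{k+j\}\in\cB$ for some $i\in\cI$ and $j\in\cJ$. This basis is strictly heavier than $S$ if $|\cI|\ge2$. So a maximizer has $|\cI|=1$, and it is unique because the numbers $a_i+b_j$ are distinct.

All weights are multiples of $k$, while $\deg\ell_S\le qd<kd$. The term of the maximizer in \eqref{eq:CB} therefore has higher degree than all the others, and the sum is not zero. This is a contradiction.
\end{proof}

\subsection{Sharpness over the complex numbers}

In this subsection $\FF=\CC$, $n\ge2$, $d\ge1$ and $N=(n-1)d$. We show that Theorem~\ref{thm:sqrtlow} cannot be improved for $q\ge2$, by changing only one row and one column.

\begin{lemma}\label{lem:cross}
Let $A=\begin{pmatrix}M&b\\ c&e\end{pmatrix}\in\PP$ with $M$ of order $n-1$, and put $f=e-cM^{-1}b$. Suppose that $\det M$ has $N$ distinct roots $\lambda_j$, all with $|\lambda_j|\le1$. Suppose also that, for some $\eta,K>0$, the residues of $f$ have modulus at most $\eta^2$, and
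\[
 |f(z)|\le\eta,\qquad\norm{c(z)M(z)^{-1}}\le K\qquad(z=2,3,\dots,d+2).
\]
Then $\delta_{1,2}(A)\le C\eta\,(1+K+\norm A+\eta)$, where $C$ depends only on $n$ and $d$.
\end{lemma}
\begin{proof}
Choose $x_j,y_j$ with $M(\lambda_j)x_j=0$, $y_j^TM(\lambda_j)=0$ and $y_j^TM'(\lambda_j)x_j=1$. Then $M^{-1}$ has a simple pole at $\lambda_j$ with residue $x_jy_j^T$. On the space of vectors in $\CC[t]^{n-1}$ of degree at most $d$, with the coefficient norm, define the functionals $\varphi_j(w)=y_j^Tw(\lambda_j)$. Put $\gamma_j=c(\lambda_j)x_j$. The residue of $f$ at $\lambda_j$ is $-\gamma_j\varphi_j(b)$. By scaling $x_j$ and $y_j$ reciprocally we may assume that $|\gamma_j|\le\eta$ and $|\varphi_j(b)|\le\eta$.

Choose $T\subseteq\{1,\dots,N\}$ to maximize the Gram determinant of $(\varphi_j)_{j\in T}$, where the empty set has determinant one. These functionals are independent. For $j\in T$, let $w_j$ be the shortest vector with $\varphi_j(w_j)=1$ and $\varphi_l(w_j)=0$ for the other $l\in T$. For $i\notin T$, write
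\[
 \varphi_i=\sum_{j\in T}m_{ij}\varphi_j+\chi_i,\qquad \chi_i\perp\varphi_j\quad(j\in T).
\]
Then $\varphi_i(w_j)=m_{ij}$. Removing $j$ from $T$ multiplies the Gram determinant by $\norm{w_j}^2$. Adding $i$ multiplies it by $\norm{\chi_i}^2$, and exchanging $j$ for $i$ multiplies it by at least $|m_{ij}|^2$. By maximality,
\[
 \norm{w_j}\le1,\qquad\norm{\chi_i}\le1,\qquad|m_{ij}|\le1 .
\]

Put $\tilde b=b-\sum_{j\in T}\varphi_j(b)w_j$. Then $\norm{b-\tilde b}\le N\eta$. Also $\varphi_j(\tilde b)=0$ for $j\in T$, and $|\varphi_i(\tilde b)|\le N\eta$ for $i\notin T$.

Next put $\chi=\sum_{i\notin T}\gamma_i\chi_i$. Then $\norm\chi\le N\eta$, and $\chi=\sum_{j=1}^N\alpha_j\varphi_j$ with $\alpha_i=\gamma_i$ for $i\notin T$. Define $\tilde c$ by
\[
 c-\tilde c=\chi\Big(\frac{M(t)-M(s)}{t-s}\Big)=\sum_{j=1}^N\alpha_j\,\frac{y_j^TM(t)}{t-\lambda_j},
\]
where $\chi$ acts on each column in the variable $s$. The first expression gives $\norm{c-\tilde c}\le C\eta\norm A$. The second gives $\tilde c(\lambda_i)x_i=\gamma_i-\alpha_i=0$ for $i\notin T$.

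It follows that $\tilde e=\tilde cM^{-1}\tilde b$ has no finite poles. The leading coefficient of $M$ is invertible, since $\deg\det M=N$. So $\tilde e$ is a polynomial of degree at most $d$. Replacing $b,c,e$ by $\tilde b,\tilde c,\tilde e$ makes $A$ singular and is a perturbation of rank at most two.

It remains to bound $e-\tilde e$. We have
\begin{align*}
 e-\tilde e&=f+cM^{-1}(b-\tilde b)+(c-\tilde c)M^{-1}\tilde b\\
 &=f+cM^{-1}(b-\tilde b)+\chi\Big(\frac{\tilde b(t)-\tilde b(s)}{t-s}\Big)
 +\sum_{i\notin T}\frac{\gamma_i\,\varphi_i(\tilde b)}{t-\lambda_i}.
\end{align*}
At the $d+1$ points $2,\dots,d+2$, the four terms are bounded by $\eta$, $CK\eta$, $C\eta(\norm A+\eta)$ and $C\eta^2$ respectively. Interpolation finishes the proof.
\end{proof}

\begin{fact}[{\cite[Chapter 2]{BCR}}]\label{fact:sa}
A semialgebraic function $\omega:(0,1]\to[0,\infty)$ either vanishes near $0$, or satisfies $\omega(s)\sim cs^\alpha$ as $s\to0$ for some $c>0$ and rational $\alpha$.
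\end{fact}

\begin{theorem}\label{thm:sqrtup}
Over $\CC$ there is a constant $C$, depending only on $n$ and $d$, such that $\delta_{1,2}(A)\le C\sqrt{\norm A\,\delta_1(A)}$ for all $A\in\PP$.
\end{theorem}
\begin{proof}
By homogeneity we may assume $\norm A\le1$ and prove the bound $C\sqrt\delta$, where $\delta=\delta_1(A)\le1$. Fix $0<\theta<1$, and write $\lesssim$ for inequality up to a factor depending on $n,d,\theta$. We first prove that $\delta_{1,2}(A)\lesssim\delta^{\theta/2}$. By Lemma~\ref{lem:lsc} it is enough to do so for generic $A$.

For $w\in\{0,2,4,\dots,2N\}$ let $A^w(t)=t^dA(w+1/t)$. Each map $A\mapsto A^w$ is a rank preserving linear automorphism of $\PP$, so it changes norms, $\delta_1$ and $\delta_{1,2}$ by bounded factors. Let $U,V$ be independent Haar unitary matrices with last columns $u,v$. Partition $U^*A^wV$ as in Lemma~\ref{lem:cross}, with parts $M_w,b_w,c_w,e_w$ and Schur complement $f_w$.

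For generic $A$, each $A^w$ is invertible at $2,\dots,d+2$. Also, almost surely, the leading minor of order $n-1$ of $U^*AV$ and all the $\det M_w$ have $N$ distinct roots. Each root $\lambda$ of the former is at distance less than one from at most one $w$. So for some $w$ all the roots $1/(\lambda-w)$ of $\det M_w$ lie in the closed unit disc.

Fix any $w$ and any $|z|\le d+2$ at which $G=A^w(z)^{-1}$ exists. Block inversion gives
\[
 f_w(z)=\frac1{v^*Gu},\qquad\norm{c_w(z)M_w(z)^{-1}}\le\frac{\norm{v^*G}}{|v^*Gu|}.
\]
For a fixed vector $g$ we have $\Pr(|v^*g|<s\norm g)\le(n-1)s^2$, and likewise for $u$. Hence
\begin{equation}\label{eq:tail1}
 \Pr\big(\norm{c_w(z)M_w(z)^{-1}}>s\big)\lesssim s^{-2}.
\end{equation}
The two largest singular values of $G$ satisfy $g_1\gtrsim1/\delta$ and $g_2\gtrsim1$. If $u_1,u_2$ are the coordinates of $u$ along the corresponding right singular vectors, then $\norm{Gu}\ge(g_1|u_1|)^\theta(g_2|u_2|)^{1-\theta}$. The expectation of $|u_1|^{-2\theta}|u_2|^{-2(1-\theta)}$ is finite, so
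\begin{equation}\label{eq:tail2}
 \Pr\big(|f_w(z)|>s\big)\le(n-1)s^{-2}\,\mathbb E\norm{Gu}^{-2}\lesssim\delta^{2\theta}s^{-2}.
\end{equation}

Let $\rho_j$ be the residues of $f_w$ in $|z|<2$. As $s\to\infty$, the area of $\{|z|<2:|f_w(z)|>s\}$, multiplied by $s^2$, has lower limit at least $\pi\sum_j|\rho_j|^2$. Integrating \eqref{eq:tail2} over the disc and applying Fatou's lemma gives
\begin{equation}\label{eq:res}
 \mathbb E\sum_j|\rho_j|^2\lesssim\delta^{2\theta}.
\end{equation}
Apply Markov's inequality to \eqref{eq:res}, and take a union bound with \eqref{eq:tail1} and \eqref{eq:tail2} over all $w$ and $z=2,\dots,d+2$. This yields $U$, $V$ and $w$ for which Lemma~\ref{lem:cross} applies with $K\lesssim1$ and $\eta\lesssim\delta^{\theta/2}$. Thus $\delta_{1,2}(A)\lesssim\delta^{\theta/2}$.

Finally, the function
\[
 \omega(s)=\sup\{\delta_{1,2}(A):\norm A\le1,\ \delta_1(A)\le s\}
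\]
is semialgebraic by the Tarski--Seidenberg theorem. It is $O(s^{\theta/2})$ for every $\theta<1$, so by Fact~\ref{fact:sa} it is $O(s^{1/2})$ as $s\to0$. Since $\omega\le1$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:exponent}
Let $\FF=\CC$, $d\ge1$, $q\ge2$ and $n\ge(q+1)^4+2(q+1)$. The largest $\alpha$ for which $\delta_{1,q}(A)\le C\delta_1(A)^\alpha$ holds on $\norm A\le1$, for some $C$, is $\alpha=1/2$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:sqrtlow} and~\ref{thm:sqrtup}, using $\delta_{1,q}\le\delta_{1,2}$.
\end{proof}

\section{Explicit Examples and Comparison}\label{sec:examples}

The lower bounds so far were proved by compactness. We now give pencils for which the rank restricted distances can be estimated with explicit constants. Throughout, $d=1$ and $\FF$ is either field.

Let $k\ge2$, $l\ge1$ and $0<\eps\le1$. Put $s=(k-1)l+1$ and
\begin{equation}\label{eq:family}
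 A=B\oplus\underbrace{C\oplus\dots\oplus C}_{k-1},\qquad B=\eps I_s-tZ_s,\qquad C=\eps tI_l-Z_l .
\end{equation}
This pencil has order $n=2(k-1)l+1$ and norm at most $\sqrt{2n}$.

\begin{theorem}\label{thm:explicit}
For $1\le q\le k$ let $\mu_q=2l-(2l-1)/q$. Then the pencil \eqref{eq:family} satisfies
\[
 \frac{\eps^{\mu_q}}{3n^2}\ \le\ \delta_{1,q}(A)\ \le\ \sqrt q\,\eps^{\mu_q}.
\]
\end{theorem}
\begin{proof}
The nonzero entries of $B^{-1}$ are $t^i\eps^{-i-1}$ with $0\le i<s$. Those of $C^{-1}$ are $(\eps t)^{-i}$ with $1\le i\le l$. Note that $j\mu_j=2(j-1)l+1$, and that $\mu_j$ increases with $j$.

For the upper bound, select the $(1,(q-1)l+1)$ entry of $B^{-1}$ and the $(1,l)$ entries of $q-1$ copies of $C^{-1}$. Their rows $\cI$ and columns $\cJ$ cut out a diagonal submatrix $D$ of $A^{-1}$ with $\det D=\eps^{-q\mu_q}$. Let $S$ be $\eps^{\mu_q}$ times a signed cyclic permutation matrix of order $q$, with signs chosen so that $\det(DS)=-1$. Let $\Delta$ equal $S$ in rows $\cJ$ and columns $\cI$, and zero elsewhere. The proper principal minors of $DS$ vanish, so
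\[
 \det(I+A^{-1}\Delta)=\det(I_q+DS)=1+\det(DS)=0 .
\]

For the lower bound, let $\rank\Delta\le q$ and let $A+\Delta$ be singular. Then
\begin{equation}\label{eq:expand}
 0=\det(I+A^{-1}\Delta)=1+\sum_{j=1}^q\ \sum_{|\cI|=|\cJ|=j}\det(A^{-1})_{\cI\cJ}\,\det\Delta_{\cJ\cI}.
\end{equation}
Expand the minors of $A^{-1}$ over permutations. This gives at most $n^{2j}/j!$ products of $j$ entries. A nonzero product with $a$ factors from $B^{-1}$ has the form $\pm t^{p-p'}\eps^{-(p+p'+a)}$, where $p\ge0$ and $p'\le(j-a)l$.

Since $\det\Delta_{\cJ\cI}$ is a polynomial of degree at most $j$, such a product contributes to the constant term of \eqref{eq:expand} only if $0\le p'-p\le j$. If $a\ge1$, this gives $p+p'+a\le2(j-a)l+a\le j\mu_j$. If $a=0$, then $p=0$ and $p'\le j\le j\mu_j$.

Each coefficient of $\det\Delta_{\cJ\cI}$ is bounded by its maximum on the unit circle, and hence by $(\sqrt2\norm\Delta)^j$. The constant term of \eqref{eq:expand} therefore yields
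\[
 1\le\sum_{j=1}^q\frac{\big(\sqrt2\,n^2\norm\Delta\,\eps^{-\mu_q}\big)^j}{j!}
 \le\exp\big(\sqrt2\,n^2\norm\Delta\,\eps^{-\mu_q}\big)-1 .
\]
The bound follows because $(\ln2)/\sqrt2>1/3$.
\end{proof}

\begin{example}
For $k=2$ and $l=1$ we have
\[
 A=\begin{pmatrix}\eps&-t&0\\0&\eps&0\\0&0&\eps t\end{pmatrix},\qquad
 \Delta=\eps^{3/2}\begin{pmatrix}0&0&0\\0&0&1\\1&0&0\end{pmatrix},
\]
and $\det(A+\Delta)=\eps^3t-\eps^3t=0$. Every rank one perturbation that makes $A$ singular has norm at least a constant times $\eps$.
\end{example}

\begin{example}
For $l=1$ we have $n=2k-1$, and $\delta_{1,q}(A)$ has exact order $\eps^{2-1/q}$ for $q=1,\dots,(n+1)/2$. So on a single family, every additional unit of rank gains a power of $\eps$, all the way to the threshold of Theorem~\ref{thm:pencil}.
\end{example}

\begin{example}
For $k=2$ we have $n=2l+1$. Here $\delta_{1,1}(A)\ge\eps/(3n^2)$, whereas $\delta_1(A)\le\sqrt2\,\eps^{n/2}$. Thus for pencils of odd order $n\geq3$, rank one perturbations cannot guarantee an exponent better than $2/n$.

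Over $\CC$ this is within a factor two of the truth, by a standard use of the generalized Schur form (compare \cite{BHM}). For any pencil with $\norm A\le1$, the diagonal entries of a Schur form multiply to a unit multiple of $\det A$, whose norm is $O(\delta_1(A))$. One of them therefore has norm $O(\delta_1(A)^{1/n})$, and deleting it is a perturbation of rank one.
\end{example}

\section{Conclusions and Future Work}

We have shown that the low rank of the optimal perturbation in the Eckart--Young theorem is special to constant matrices. In the worst case, a constant factor approximation needs rank exactly $\lfloor(n+r)/2\rfloor$ for pencils, at least $n-\lceil(n-r)/(d+1)\rceil$ in degree $d$, and $n$ once $d\ge n-r+2$. For $n,d\ge3$, the gap noted in \cite{GHL} cannot be filled by any sum of $n$ rank one terms whose truncations respect the degree bound.

Three questions remain. We have not determined $q^*(n,d,r)$ exactly for $2\le d\le n-r+1$. Our proof of Theorem~\ref{thm:sqrtup} chooses a set of eigenvalues that need not be closed under conjugation, and we do not know whether real perturbations of rank two obey the same bound. Lastly, for complex pencils the best exponent is $1/2$ from rank two up to a rank of order $n^{1/4}$, and it is $1$ from rank $\lceil n/2\rceil$ on. It would be interesting to know how it behaves in between.

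\end{document}
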